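# ONE SKIPPED UPDATE CAN COST LIMITED-MEMORY BFGS THE CONJUGATE GRADIENT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strictly convex quadratics with condition number $\kappa$, BFGS with exact line searches reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. This bound survives limiting the memory, and it survives skipping a fixed finite set of updates. We show that it does not survive both. For every memory $m\ge2$ and every prescribed finite set of skipped updates other than an initial segment, limited-memory BFGS needs $\Theta(\kappa\log(1/\varepsilon))$ iterations in the worst case over all dimensions, for large $\kappa$ and small $\varepsilon$. The constants depend on $m$ and on the set. In particular, one skipped update reduces the method to the order of steepest descent. Keeping one extra pair for each run of skipped updates restores the full-memory iterates. For one pattern of skips, we show that no replacement rule that keeps its memory full can retain the square-root bound with one pair fewer.

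**Key words.** quasi-Newton, BFGS, limited-memory, update skipping, conjugate gradients, iteration complexity

## 1. Introduction

With exact line searches, limited-memory BFGS (L-BFGS) generates the conjugate gradient (CG) iterates on a strictly convex quadratic [13]. It therefore terminates in at most $n$ steps. When $n$ is large, a second consequence matters more: the number of steps needed for a given accuracy is bounded in terms of $\sqrt\kappa$, where steepest descent needs $\kappa$.

Gibson (Kolda), O'Leary and Nazareth [10] asked what information a quasi-Newton method can afford to drop. They proved that L-BFGS still terminates whichever old pairs it keeps, provided that it uses the newest one. They also proved that a full-memory Broyden method terminates in $n+p$ steps if $p$ updates are skipped. For the two economies together, they reported a three-variable computation, with one stored pair and alternate updates skipped, that had not terminated after 100 iterations. This leaves open what the combination costs. One might expect a single skip to cost a few iterations, or at worst a restart.

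We show that it can cost the square root, permanently. Suppose that L-BFGS stores $m\ge2$ pairs and skips a prescribed finite set of updates. Then it keeps the $\sqrt\kappa$ bound on quadratics if and only if all the skips come before the first update (§3). Otherwise there are quadratics on which, after an initial phase, each step removes only a fraction $O(1/\kappa)$ of the error, although every later update is made. The slow convergence lasts forever in Hilbert space, and the resulting lower bound holds for $n$ steps in large dimension $n$. The restriction on the memory is essential: a single skip is harmless both with one pair and with full memory.

The damage comes from eventually discarding the last pair stored before the skip. If such pairs are kept, then $r+1$ pairs reproduce full-memory BFGS through $r$ runs of skipped updates (§2). In §4 we give a pattern of $r$ runs after which every rule for maintaining exactly $r$ pairs, however adaptive, needs $\Omega((\kappa/r)\log(1/\varepsilon))$ iterations, for $\kappa\ge20(r+1)$ and small $\varepsilon$.

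The closest earlier results concern CG with a wrong initial direction. Crowder and Wolfe [3] showed that it can converge only linearly, and Powell [16] showed that it either terminates or converges only linearly. Knyazev and Lashuk [9] slow flexible CG to the steepest descent rate by choosing a new preconditioner at every step. Kuruzov, Dorofeev and Gasnikov [11] prove an $\Omega((\kappa/m)\log(1/\varepsilon))$ bound for subspace methods with a window of length $m$, using nonquadratic functions. Here the function is quadratic, the start is the standard one, the preconditioner is fixed, and all line searches are exact. Further sufficient conditions for termination with little memory are given in [1, 4].

*Notation.* We minimize $f(x)=\frac12x^TAx-x^Tb$, where $A$ is symmetric positive definite with condition number at most $\kappa$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\|x\|_A^2=x^TAx$. The error is measured by
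$$E_k=g_k^TA^{-1}g_k=2\,(f(x_k)-\min f).$$
The initial matrix is a multiple of $I$; a fixed preconditioner can be absorbed by a change of variables. We use the same notation for bounded operators on a real Hilbert space. Arithmetic is exact throughout.

## 2. BFGS with Limited Memory and Skipped Updates

All of our methods have the form in Figure 2.1. The set $M_k$ holds the indices of the stored pairs.

> Let $x_0$ be given, and let $M_0=\emptyset$. For $k=0,1,\ldots$, while $g_k\neq0$:
>
> 1. Form $H_k$ from $\gamma_kI$, $\gamma_k>0$, by the BFGS updates with the pairs $(s_j,y_j)$, $j\in M_k$.
> 2. Let $x_{k+1}$ minimize $f$ on the line through $x_k$ with direction $-H_kg_k$.
> 3. Choose $M_{k+1}\subseteq M_k\cup\{k\}$.

FIG. 2.1. *BFGS with a general choice of stored pairs.*

Update $k$ is *skipped* if $M_{k+1}=M_k$. Let $\Sigma$ be the set of skipped updates. An index $a\notin\Sigma$ with $a+1\in\Sigma$ is an *anchor*, and the run of skipped updates that follows it is an *interruption*. A finite set $\Sigma$ has no interruption exactly when $\Sigma=\{0,\ldots,p-1\}$ for some $p\ge0$.

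*Example.* For full-memory BFGS, $M_k=\{j<k:j\notin\Sigma\}$.

*Example.* For L-BFGS with memory $m$, the set $M_k$ consists of the $m$ largest of these indices, or all of them if there are fewer.

The following facts are standard; compare [9, 10, 14]. Let $S_k=\operatorname{span}\{s_j:j\in M_k\}$.

**PROPOSITION 2.1.** *The steps $s_j$, $j\in M_k$, are mutually conjugate and orthogonal to $g_k$. Moreover $s_k=-\Delta_kv_k$, where*
$$v_k=\frac1{\|g_k\|^2}\Big(g_k-\sum_{j\in M_k}\frac{s_j^TAg_k}{s_j^TAs_j}\,s_j\Big),\qquad \Delta_k=\frac1{\|v_k\|_A^2}.\tag{2.1}$$
*The gradient $g_{k+1}$ is orthogonal to $S_k$, $v_k$ and $g_k$, and*
$$E_{k+1}=E_k-\Delta_k\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2E_k.\tag{2.2}$$

*Proof.* Assume the first assertion at iteration $k$. A BFGS update is $H^+=V^THV+ss^T/s^Ty$ with $V=I-ys^T/s^Ty$. If $s^Tg_k=0$, then $H^+g_k=V^THg_k$. Since $y_j=As_j$, conjugacy gives $H_kg_k=\gamma_k\|g_k\|^2v_k$.

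Now $g_k^Tv_k=1$, which gives the step and the equality in (2.2). The vector $v_k$ is conjugate to $S_k$. Hence $g_{k+1}=g_k-\Delta_kAv_k$ is orthogonal to $S_k+\operatorname{span}\{v_k\}$, a space that contains $g_k$. This completes the induction. Finally, $\Delta_k\ge\|g_k\|^4/g_k^TAg_k$, and the Kantorovich inequality gives (2.2). $\square$

We use two other forms of the iteration. Since $y_j=-\Delta_jAv_j$,
$$v_k=\frac{g_k}{\|g_k\|^2}+\sum_{j\in M_k}c_{jk}v_j,\qquad c_{jk}=\frac{(g_{j+1}-g_j)^Tg_k}{\|g_k\|^2},\qquad c_{k-1,k}=1.\tag{2.3}$$
Next, for a subspace $S$ with $A$-orthonormal basis $\{u_j\}$, define the deflated matrix $A_S=A-\sum_jAu_ju_j^TA$. Then
$$g_{k+1}=g_k-\alpha_kA_{S_k}g_k,\qquad \alpha_k=\frac{\|g_k\|^2}{g_k^TA_{S_k}g_k}=\frac{\Delta_k}{\|g_k\|^2}\ge\frac1{\|A\|}.\tag{2.4}$$
Thus each step is a steepest descent step for $A_{S_k}$. If pair $k$ is stored and no pair is discarded, then $S_{k+1}=S_k+\operatorname{span}\{g_k\}$ and
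$$A_{S_{k+1}}=A_{S_k}-\frac{A_{S_k}g_kg_k^TA_{S_k}}{g_k^TA_{S_k}g_k}.\tag{2.5}$$
The matrix $A_S$ vanishes on $S$, and $A_SA^{-1}g=g$ for $g\perp S$. So on $S^\perp$ it is the inverse of the compression of $A^{-1}$, and its condition number there is at most $\kappa$.

### 2.1. Methods that Reproduce the Full-Memory Iterates

The next theorem adapts to skipping the device behind Beale's restart [2] and augmented CG [5].

**THEOREM 2.2.** *Suppose that, for every $k$, the set $M_k$ contains all anchors $a<k$, and contains $k-1$ unless $k-1\in\Sigma$. Then the iterates are those of full-memory BFGS with the same set $\Sigma$.*

*Proof.* Consider the full-memory method. If $j,j+1\notin\Sigma$ and $j+1<k$, then $g_j$ and $g_{j+1}$ lie in $S_k$, so $c_{jk}=0$. Only the anchors and the index $k-1$ therefore contribute to (2.3). The result follows by induction on $k$. $\square$

To meet the hypothesis, let each new pair overwrite the most recent one, unless the preceding update was skipped. This is the "backing up" of [10] with a different trigger.

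**COROLLARY 2.3.** *With $p$ skipped updates and $r$ interruptions, this rule stores at most $r+1$ pairs and terminates in at most $n+p$ steps. If no update is skipped from iteration $t$ on, then*
$$E_k\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(k-t)}E_t\qquad(k\ge t).\tag{2.6}$$

*Proof.* Termination follows from Theorem 2.2 and the $n+p$ theorem of [10] quoted in §1. By (2.4) and (2.5), the full-memory gradients from iteration $t$ on are those of unmodified BFGS for $A_{S_t}$ on $S_t^\perp$. This is deflated CG [12], and (2.6) is its Chebyshev bound. $\square$

*Example.* Let L-BFGS have $m=1$ and $\Sigma=\{a+1\}$. The iterates through $x_{a+2}$ are those of CG, so $c_{a,a+2}=0$, and pair $a$ is then discarded. The skip is simply a restart, and (2.6) holds with $t=a+2$.

## 3. Loss of the Conjugate Gradient Rate for L-BFGS

When $m\ge2$, L-BFGS keeps an anchor long enough to use it and then discards it. This is much worse than either keeping it forever or restarting.

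**THEOREM 3.1.** *Let $m\ge2$, and let $\Sigma$ be a finite set with at least one interruption. There are constants $C$ and $\kappa_0\ge2C$, depending only on $m$ and $\Sigma$, with the following property. For every $\kappa\ge\kappa_0$ there is $c>0$ such that, for every sufficiently large $n$, some $n$-dimensional quadratic with condition number at most $\kappa$ and some starting point give*
$$E_k\ge c\,(1-C/\kappa)^kE_0,\qquad k=0,1,\ldots,n,\tag{3.1}$$
*for L-BFGS with memory $m$ and skipped set $\Sigma$. In Hilbert space, one quadratic gives (3.1) for all $k$. If $\Sigma=\{1,\ldots,\ell\}$, then $c$ can be taken independent of $\kappa$.*

Let $N(\kappa,\varepsilon)$ be the largest number of iterations needed to reach $E_k\le\varepsilon E_0$, over all dimensions, all quadratics with condition number at most $\kappa$, and all starting points.

**COROLLARY 3.2.** *Let $m\ge2$, let $\Sigma$ be finite, and let $0<\varepsilon<1$. If $\Sigma=\{0,\ldots,p-1\}$, then $N(\kappa,\varepsilon)\le p+\lceil\frac14\sqrt\kappa\log(4/\varepsilon)\rceil$. Otherwise, for $\kappa\ge\kappa_0$ and $\varepsilon\le c^3$,*
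$$\frac{\kappa}{3C}\log\frac1\varepsilon\le N(\kappa,\varepsilon)\le\Big\lceil\frac\kappa4\log\frac1\varepsilon\Big\rceil .$$

*Proof.* In the first case the method is CG started at $x_p$. In the second, use (2.2), (3.1) and $1-C/\kappa\ge e^{-2C/\kappa}$. $\square$

The idea behind Theorem 3.1 is as follows. If $A\ge\lambda I$, then $\Delta_k\le1/(\lambda\|v_k\|^2)$, so a long vector $v_k$ forces a small decrease. Under the CG recurrence $v_k=v_{k-1}+g_k/\|g_k\|^2$, the length of $v_k$ never decreases. A similar effect causes the jamming of the Fletcher–Reeves method [17]. We use the anchor to add to $v_k$ a vector that is small in the $A$-norm but very long in the Euclidean norm. The main task is to prove that the other stored pairs never remove it.

### 3.1. Return to the Conjugate Gradient Recurrence

In this subsection and the next, $\lambda I\le A\le I$, and L-BFGS with memory $m\ge2$ does not terminate. We number the iterations so that no update with $k\ge0$ is skipped. The memory may initially hold pairs with negative indices. Define $\xi_k\in S_k$ by
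$$v_0=\frac{g_0}{\|g_0\|^2}+\xi_0,\qquad v_k=\frac{g_k}{\|g_k\|^2}+v_{k-1}+\xi_k\quad(k\ge1),\tag{3.2}$$
and put $\varphi_k=\|g_k\|\,\|\xi_k\|_A$. For $k\ge m$, equation (2.3) gives $\xi_k=\sum_{j=k-m}^{k-2}c_{jk}v_j$. For such $k$ we put $\chi_k=\sum_{j=k-m}^{k-2}|c_{jk}|$.

We interleave gradients and directions as in Golub–Kahan bidiagonalization [6]. On the direct sum of the space with itself, let $B(x,x')=(A^{1/2}x',A^{1/2}x)$. This operator is symmetric, and $\|B\|\le1$. Define
$$z_{2k}=(-1)^k\Big(\frac{g_k}{\|g_k\|},0\Big),\qquad z_{2k+1}=(-1)^k\Big(0,\frac{A^{1/2}v_k}{\|v_k\|_A}\Big),$$
$$\beta_{2k}=\|g_k\|\,\|v_k\|_A,\qquad \beta_{2k+1}=\|g_{k+1}\|\,\|v_k\|_A,\qquad\beta_{-1}=0.$$
From (3.2) and $g_{k+1}=g_k-\Delta_kAv_k$ we obtain
$$Bz_i=\beta_iz_{i+1}+\beta_{i-1}z_{i-1}+w_i,\tag{3.3}$$
where $w_{2k+1}=0$ and $w_{2k}=(-1)^{k+1}\|g_k\|(0,A^{1/2}\xi_k)$. Thus $\|w_{2k}\|=\varphi_k$.

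The $z_i$ are unit vectors, and $z_i\perp z_{i+1}$. Since also $z_{2k}\perp z_{2k+2}$, equation (3.3) with $i$ odd shows that $0<\beta_i\le1$ for all $i\ge0$. The definitions give
$$\beta_0\cdots\beta_{2k-1}=\frac{\|g_k\|}{\|g_0\|\,\alpha_0\cdots\alpha_{k-1}},\tag{3.4}$$
$$\|g_k\|\,\|v_l\|_A=\beta_{2l+1}\prod_{i=l+1}^{k-1}\frac{\beta_{2i+1}}{\beta_{2i}}\ge\beta_{2l+1}\cdots\beta_{2k-1}\qquad(0\le l<k).\tag{3.5}$$

We first bound the loss of orthogonality among the $z_i$. The starting point is the commutator identity used by Paige [15] for the Lanczos process. We need constants that do not grow with the iteration number.

**LEMMA 3.3.** *For each $d\ge1$ there is $C_d$, depending only on $d$, such that*
$$|z_i^Tz_j|\le C_d\,(\beta_i\cdots\beta_{j-1})^{-d}\sum_{l<j}\|w_l\|\qquad(0\le i<j\le i+d).$$

*Proof.* Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J_{i,i+1}=\beta_i$. Write the Gram matrix of the $z_i$ as $I+U+U^T$, where $U_{ij}=0$ unless $j\ge i+2$. Then $UJ-JU$ is strictly upper triangular. Substituting (3.3) into $z_j^TBz_i=z_i^TBz_j$ gives
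$$(UJ-JU)_{ij}=w_i^Tz_j-z_i^Tw_j\qquad(i<j).$$

The case $d=1$ is trivial, so let $d\ge2$. Put $X=UJ^{d-1}$ and $\Gamma_i=\beta_i(X_{i,i+1}-X_{i+1,i})$, with $\Gamma_{-1}=0$. Then
$$\Gamma_i-\Gamma_{i-1}=(XJ-JX)_{ii}=\big((UJ-JU)J^{d-1}\big)_{ii}.$$
The matrix $J^{d-1}$ is nonnegative, has half-bandwidth $d-1$, and has column sums at most $2^{d-1}$. Hence $|\Gamma_i-\Gamma_{i-1}|\le2^{d-1}\sum_{l=i}^{i+d-1}\|w_l\|$. Summing gives
$$|\Gamma_i|\le d\,2^{d-1}\sum_{l<i+d}\|w_l\|.$$

One term of $\Gamma_i$ is $\beta_i\cdots\beta_{i+d-1}U_{i,i+d}$. The others involve only entries $U_{i'j'}$ with $i\le i'<j'<i+d$, and their coefficients have total absolute value at most $2^d$. Therefore
$$\beta_i\cdots\beta_{i+d-1}|U_{i,i+d}|\le d\,2^{d-1}\sum_{l<i+d}\|w_l\|+2^d\max_{i\le i'<j'<i+d}|U_{i'j'}|.$$
Since every $\beta_l\le1$, induction on $d$ proves the lemma. $\square$

Our two hypotheses on the run are
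$$\beta_0\cdots\beta_{2k-1}\ge\theta^k\quad\text{for all }k\ge1,\tag{3.6}$$
$$\varphi_k\le\delta\quad\text{for }0\le k<m.\tag{3.7}$$

**PROPOSITION 3.4.** *For all $\theta,\eta\in(0,1)$ there is $\delta=\delta(m,\theta,\eta)>0$ such that (3.6) and (3.7) imply $\sum_{k\ge m}\chi_k\le\eta$.*

*Proof.* Let $\pi_k$ be the product of the $\beta_i$ with $\max\{0,2k-4m\}\le i<2k$. Take $k\ge m$ and $k-m\le j<k$. By Proposition 2.1 at iteration $k-1$, the gradient $g_k$ is orthogonal to $v_j$, and also to $v_{j-1}$ if $j\ge1$. Since $\xi_j\perp g_j$, equation (3.2) gives
$$\frac{g_j^Tg_k}{\|g_j\|^2}=-\xi_j^Tg_k=\xi_j^T(g_j-g_k)=\sum_{l=j}^{k-1}\Delta_l\,\xi_j^TAv_l .$$
Normalizing and using (3.5), we get
$$|z_{2j}^Tz_{2k}|\le\pi_k^{-1}\sum_{l=j}^{k-1}|w_{2j}^Tz_{2l+1}|.$$
For $j\le k-2$, equation (2.3) gives
$$|c_{jk}|\,\|g_k\|\,\|v_j\|_A\le\beta_{2j}|z_{2j}^Tz_{2k}|+\beta_{2j+1}|z_{2j+2}^Tz_{2k}|.$$
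Summing over $j$ yields
$$\varphi_k\le2m^2\pi_k^{-1}\max_{k-m\le j\le l<k}|w_{2j}^Tz_{2l+1}|.\tag{3.8}$$

For $m\le k<2m$ this implies $\varphi_k\le2m^2\theta^{-2m}\max_{j<k}\varphi_j$. So $\varphi_0,\ldots,\varphi_{2m-1}$ are at most $\delta$ times a constant depending on $m$ and $\theta$.

For $k\ge2m$, each $w_{2j}$ in (3.8) is a combination of the orthonormal vectors $z_{2i+1}$, $j-m\le i\le j-2$, with coefficients of size at most $\varphi_j$. The indices satisfy $2k-4m<2i+1<2l+1<2k$. Lemma 3.3 with $d=4m$ now gives
$$\varphi_k\le C'\pi_k^{-4m-1}\Big(\sum_{j<k}\varphi_j\Big)\max_{k-m\le j<k}\varphi_j,\qquad C'=C'(m).\tag{3.9}$$

Let $P_k=(\pi_1\cdots\pi_k)^{-4m-1}$, with $P_0=1$. This sequence is nondecreasing. Each $\beta_i$ occurs in at most $2m$ of the products $\pi_l$, so (3.6) gives $P_k\le Q^k$ with $Q=\theta^{-2m(4m+1)}$. Put
$$\sigma=\frac{\theta}{2Q},\qquad\eta'=\min\Big\{\frac{\sigma^m}{2C'},\frac\eta{2m}\Big\},$$
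and choose $\delta$ so that $\varphi_k\le\eta'\sigma^k$ for $k<2m$. We claim that, for all $k$,
$$\varphi_k\le\eta'\sigma^kP_k\le\eta'(\theta/2)^k.$$
Let $k\ge2m$, and assume the claim for smaller indices. The sum in (3.9) is then at most $2\eta'$, and
$$\varphi_k\le2C'\eta'\cdot\eta'\sigma^{k-m}\pi_k^{-4m-1}P_{k-1}\le\eta'\sigma^kP_k .$$
This proves the claim.

The stored directions are conjugate, so $|c_{jk}|\,\|g_k\|\,\|v_j\|_A\le\varphi_k$ for $k-m\le j\le k-2$. By (3.5) and (3.6), $\chi_k\le m\theta^{-k}\varphi_k\le m\eta'2^{-k}$. Summing over $k$ completes the proof. $\square$

### 3.2. A Nearly Conserved Quantity

For CG with the standard start, the relations of Hestenes and Stiefel [8] imply $E_k\|v_k\|^2=g_k^TA^{-1}v_k$. The CG recurrence conserves any discrepancy in this identity. By Proposition 3.4, L-BFGS nearly conserves it.

**PROPOSITION 3.5.** *For $\theta\in(0,1)$ and $K\ge1$ there is $\delta=\delta(m,\theta,K)>0$ with the following property. Suppose that (3.6) and (3.7) hold, that $\|v_j\|\le K\|v_{m-1}\|$ for $0\le j<m$, and that*
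$$\rho:=\sqrt{\lambda E_{m-1}}\;\|v_{m-1}\|\ge10.$$
*Then $E_{k+1}\ge(1-4/\rho^2)E_k$ for all $k\ge m-1$.*

*Proof.* Take $\delta$ from Proposition 3.4 with $\eta=1/(140K^2)$. Define
$$\Psi_k(u)=\lambda\big(E_k\|u\|^2-g_k^TA^{-1}u\big),\qquad I_k=\Psi_k(v_k),\qquad\rho_k=\sqrt{\lambda E_k}\,\|v_k\|.$$
Since $\lambda\|A^{-1}g_k\|\le\sqrt{\lambda E_k}$, we have
$$|I_k-\rho_k^2|\le\rho_k.\tag{3.10}$$

The relations $E_k=E_{k-1}-\Delta_{k-1}$ and $A^{-1}g_k=A^{-1}g_{k-1}-\Delta_{k-1}v_{k-1}$ give $\Psi_k(v_{k-1})=I_{k-1}$. Also $\Psi_k(u+g_k/\|g_k\|^2)=\Psi_k(u)$ whenever $u\perp g_k$. Hence
$$I_k-I_{k-1}=\Psi_k(v_{k-1}+\xi_k)-\Psi_k(v_{k-1}).\tag{3.11}$$

We show by induction that $\rho/2\le\rho_k\le2\rho$ for $k\ge m-1$. Let $k\ge m$, and assume this for the indices $m-1,\ldots,k-1$. Since the errors decrease, $\sqrt{\lambda E_k}\,\|v_j\|\le2K\rho$ for $0\le j<k$. Thus $\sqrt{\lambda E_k}\,\|\xi_k\|\le2K\rho\chi_k$, and (3.11) gives
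$$|I_k-I_{k-1}|\le8K\rho^2\chi_k+4K^2\rho^2\chi_k^2+2K\rho\chi_k\le14K^2\rho^2\chi_k .$$
The same bound holds at the indices $m,\ldots,k-1$. Summing, and using (3.10) at $m-1$, we get $|I_k-\rho^2|\le\rho^2/10+\rho\le\rho^2/5$. By (3.10),
$$\rho_k^2+\rho_k\ge\tfrac45\rho^2,\qquad\rho_k^2-\rho_k\le\tfrac65\rho^2.$$
As $\rho\ge10$, these inequalities force $\rho/2\le\rho_k\le2\rho$.

Finally, $\Delta_k\le1/(\lambda\|v_k\|^2)=E_k/\rho_k^2\le4E_k/\rho^2$. $\square$

Note that $\delta$ does not depend on $\lambda$.

### 3.3. Construction of the Quadratic

Let $\mathcal H=\mathbf R^4\oplus L^2$, where $L^2$ is taken with respect to the arcsine probability measure on $[\frac1{16},\frac18]$. Let $e_1,\ldots,e_4$ be the coordinate vectors and $\mathbf 1$ the constant function. For small $\omega>0$, let $D$ act as $\operatorname{diag}(0,0,\omega^4,\frac14)$ on $\mathbf R^4$ and as multiplication by the variable on $L^2$. Put
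$$h=(e_3+e_4+\mathbf 1)/\sqrt3.$$

Let $\zeta$ be the largest eigenvalue of $D+\omega^2hh^T$, with unit eigenvector $q$. As $\omega\to0$ we have $\zeta\to\frac14$ and, with a suitable sign, $q\to e_4$. The eigenvalue equation is
$$(\zeta I-D)q=\omega^2(h^Tq)h.\tag{3.12}$$
It shows that $q\perp e_1,e_2$ and $e_3^Tq=O(\omega^2)$. For $0<\tau\le\frac14$, define
$$G=D+(\tfrac12e_2+\omega h)(\tfrac12e_2+\omega h)^T,\qquad A=G+(\omega^2e_1+\tau q)(\omega^2e_1+\tau q)^T.$$
Direct calculation gives
$$Ae_1=\omega^4e_1+\tau\omega^2q,\qquad Gq=\zeta q+\tfrac\omega2(h^Tq)e_2,\qquad Ge_2=\tfrac14e_2+\tfrac\omega2h.\tag{3.13}$$

**LEMMA 3.6.** *There is an absolute constant $c_0\in(0,1]$ such that, for small $\omega$, we have $c_0\omega^4I\le A\le\frac34I$ and*
$$\|P(A)e_1\|\ge c_0\tau\omega^4\,64^{-k}\tag{3.14}$$
*for every monic polynomial $P$ of degree $k\ge3$.*

*Proof.* The upper bound on $A$ follows by adding the norms of its three terms. For the lower bound, let $x^TAx\le1$, so that each term contributes at most 1. The term $D$ shows that $|e_3^Tx|\le\omega^{-2}$ and that the part of $x$ in $\operatorname{span}\{e_4\}\oplus L^2$ has norm at most 4. Hence $q^Tx=O(1)$ and $h^Tx=O(\omega^{-2})$. The other two terms now give $e_2^Tx=O(\omega^{-1})$ and $e_1^Tx=O(\omega^{-2})$. So $\|x\|^2=O(\omega^{-4})$.

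By (3.13), $A$ maps each vector in the list $e_1,q,e_2,h,Dh,D^2h,\ldots$ into the span of the list up to the next vector. The coefficients of that next vector are $\tau\omega^2,\frac\omega2h^Tq,\frac\omega2,1,1,\ldots$. Therefore
$$P(A)e_1\in\tfrac14\tau\omega^4(h^Tq)\,P_1(D)h+\operatorname{span}\{e_1,e_2,q\},$$
where $P_1$ is monic of degree $k-3$.

Apply the contraction $D-\zeta I$ and project onto $L^2$. By (3.12), the result is $\tau\omega^4(h^Tq)/(4\sqrt3)$ times a monic polynomial of degree $k-2$. Among these polynomials the Chebyshev polynomial has the least norm, namely $\sqrt2\cdot64^{-(k-2)}$. Since $h^Tq\to1/\sqrt3$, this proves (3.14). $\square$

We next follow the first iterations when $\Sigma=\{1,\ldots,\ell\}$, $\ell\ge1$, and $g_0=e_1$. Put $t=\max\{3,\ell+1\}$. In the definitions of $\xi_k$ and $\varphi_k$, iteration $t$ plays the role of iteration 0 in (3.2).

**LEMMA 3.7.** *Let $m\ge2$. There are $K\ge1$ and $c_1>0$, depending only on $m$ and $\ell$, such that for each $\tau\in(0,\frac14]$ and all sufficiently small $\omega$,*
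$$\begin{gathered}\alpha_0>\tfrac12\omega^{-4},\qquad\|g_t\|<K\tau,\\ \varphi_k<2\tau\ \text{ and }\ \|v_k\|<K\|v_{t+m-1}\|\quad(t\le k<t+m),\\ \|v_{t+m-1}\|^2>c_1\omega^{-4},\qquad E_{t+m-1}>c_1\tau^2\omega^{-4}.\end{gathered}\tag{3.15}$$

*Proof.* We have $S_1=S_2=\operatorname{span}\{e_1\}$ and $A_{S_1}=G$. By (2.4) and (3.13), the first step lengths are $\alpha_0=\omega^{-4}$, $\alpha_1=1/\zeta$ and $\alpha_2=4$, and
$$g_1=-\frac\tau{\omega^2}\,q,\qquad g_2=\frac{\tau\,h^Tq}{2\zeta\omega}\,e_2,\qquad g_3=-\frac{\tau\,h^Tq}\zeta\,h.$$

*The gradients.* For $k\le\ell+m$ the set $M_k$ is that of the full-memory method. The matrix $A_{S_3}$ is $D$ if $\ell=1$ and $G$ otherwise. As $\omega\to0$, both converge to operators that leave $\{e_1,e_2\}^\perp$ invariant and agree there with $D_0$, the value of $D$ at $\omega=0$. By (2.4) and (2.5),
$$g_k/\tau\to\bar g_k\qquad(3\le k\le\ell+m+1).$$
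Here $\bar g_3=-4h/\sqrt3$, and the later $\bar g_k$ are produced by $t-3$ steepest descent steps for $D_0$ followed by CG steps. No denominator vanishes in the limit, because a nonzero polynomial in $D_0$ applied to $h$ has a nonzero $L^2$ part. The $\bar g_k$ are nonzero and independent of $\tau$. This bounds $\|g_t\|$.

*The error.* Since $D_0e_3=0$, we have $e_3^T\bar g_k=-\frac43$ for all these $k$. The vector $u=e_3-(2\omega/\sqrt3)e_2$ satisfies $u^TAu=\omega^4+\tau^2(e_3^Tq)^2=O(\omega^4)$. The inequality $E_k\ge(u^Tg_k)^2/u^TAu$ now gives the bound on $E_{t+m-1}$.

*The numbers $\varphi_k$.* Let $t\le k\le\ell+m$. By the proof of Theorem 2.2, $\xi_k=c_{0k}v_0$, with an additional term $v_2$ when $\ell=1$ and $k=3$. Since $g_k\perp e_1$,
$$\|g_k\|\,\|c_{0k}v_0\|_A=\frac{|e_1^TAg_k|}{\|e_1\|_A\|g_k\|}=\frac{\tau|q^Tg_k|}{\|g_k\|}\le\tau.$$
Also $\|g_3\|\,\|v_2\|_A=\|g_3\|/(2\|g_2\|)=\omega$. Thus $\varphi_k\le\tau+\omega$.

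*The directions.* For the same $k$, the vector $v_k$ differs from $\tilde v_k=\sum_{j=\ell+1}^kg_j/\|g_j\|^2$ by a multiple of $e_1$. Conjugacy to $e_1$ determines the multiple:
$$v_k=\tilde v_k-\tau\omega^{-2}(q^T\tilde v_k)\,e_1 .$$
Since $\tau g_2/\|g_2\|^2\to0$, it follows that
$$\omega^2v_k\to-(e_4^T\bar v_k)\,e_1,\qquad\bar v_k=\sum_{j=t}^k\frac{\bar g_j}{\|\bar g_j\|^2}.\tag{3.16}$$

We check that this limit is nonzero. Each limiting steepest descent step has length $\alpha>4$ and multiplies the $e_4$ component by $1-\alpha/4$. So $e_4^T\bar g_t\ne0$. The vector $\bar v_k$ is a CG direction. It equals $P(D_0)\bar g_t$ for a polynomial $P$ of degree $k-t$, and it is $D_0$-conjugate to all such vectors of lower degree. Thus $P$ is an orthogonal polynomial for a positive measure with infinite support in $[0,\frac14]$. Its zeros lie in the open interval, so $e_4^T\bar v_k=P(\frac14)\,e_4^T\bar g_t\ne0$.

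If $\ell\ge2$, we have covered all $k$ with $t\le k<t+m$. If $\ell=1$, the index $k=m+2$ remains. Here $M_k=\{2,\ldots,m+1\}$, and $g_k$ is orthogonal to $g_2,\ldots,g_{m+1}$. Hence $\xi_k=0$, and $\omega^2v_{m+2}$ has the same limit as $\omega^2v_{m+1}$. That limit is given by (3.16), because $m+1\ge3=t$. This is where $m\ge2$ is needed.

All the limits of $\omega^2v_k$ are nonzero and independent of $\tau$. This gives the remaining inequalities. $\square$

### 3.4. Proof of Theorem 3.1

Let $a$ be the last anchor of $\Sigma$, and let $a+1,\ldots,a+\ell$ be the last interruption. We first put $a$ harmless iterations in front of the run of Lemma 3.7.

Suppose that a Hessian $A'$ and an initial gradient $g'$ are given. Choose $\mu\in(\frac34,1)$ outside the spectrum of $A'$. Consider the Hessian $\mu\oplus A'$ with initial gradient
$$\big(R,\;(I-A'/\mu)^{-1}g'\big).$$
As $R\to\infty$, we have $\alpha_0=1/\mu+O(R^{-2})$. So $g_1\to(0,g')$, and the direction of $s_0$ tends to the new coordinate axis. Formula (2.1) is continuous in $g_k\ne0$ and in the directions of the stored steps. In the limit, pair 0 contributes nothing to it, whether or not that pair is stored. Thus any finite nonterminating part of the run for $(A',g')$ is reproduced as accurately as we wish, with all indices, including the skipped ones, increased by one.

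Do this $a$ times, starting from $(A,e_1)$. We obtain a Hessian $\hat A=\operatorname{diag}(\mu_1,\ldots,\mu_a)\oplus A$ and an initial gradient $g_0$. The run with skipped set $\Sigma$ satisfies the strict inequalities (3.15), with all indices increased by $a$. Moreover $c_0\omega^4I\le\hat A\le I$, and the contraction $\prod_j(I-A/\mu_j)$ maps the $\mathcal H$ component of $g_0$ to $e_1$.

Next we verify (3.6). By (2.3) and induction, $g_k=\pm\alpha_0\cdots\alpha_{k-1}P(\hat A)g_0$ with $P$ monic of degree $k$. Project onto $\mathcal H$, apply the contraction, and use (3.14). This gives
$$\|g_k\|\ge c_0\tau\omega^4\,64^{-k}\,\alpha_0\cdots\alpha_{k-1}\qquad(k\ge3).$$
In particular, the run never terminates. Let $t'=a+t$. We have $\alpha_j\ge1$ for all $j$, $\alpha_a>\frac12\omega^{-4}$, and $\|g_{t'}\|<K\tau$. Hence, for $k\ge1$,
$$\frac{\|g_{t'+k}\|}{\|g_{t'}\|\,\alpha_{t'}\cdots\alpha_{t'+k-1}}\ge\frac{c_0}{2K}\,64^{-t'-k}\ge\theta^k,\qquad\theta=\frac{c_0}{2K}\,64^{-t'-1}.$$
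By (3.4), this is (3.6) with the iterations counted from $t'$. Neither $\theta$ nor $K$ depends on $\tau$ or $\omega$.

Now take $\delta=\delta(m,\theta,K)$ from Proposition 3.5, and fix $\tau=\min\{\delta/2,\frac14\}$. For large $\kappa$, define $\omega$ by $\lambda=c_0\omega^4=1/\kappa$. By (3.15), all hypotheses of Proposition 3.5 hold, and
$$\rho^2\ge c_0\omega^4\cdot c_1\tau^2\omega^{-4}\cdot c_1\omega^{-4}=(c_0c_1\tau)^2\kappa .$$
With $C=4/(c_0c_1\tau)^2$, we conclude that $E_{k+1}\ge(1-C/\kappa)E_k$ for all $k\ge t'+m-1$. Since the errors decrease,
$$E_k\ge2c\,(1-C/\kappa)^kE_0\quad\text{for all }k,\qquad 2c=E_{t'+m-1}/E_0.\tag{3.17}$$
If $a=0$, then $E_0\le\kappa$, so $2c\ge c_0c_1\tau^2$ independently of $\kappa$.

It remains to pass to finite dimension. Restrict $f$ to $x_0+\mathcal K_n$, where $\mathcal K_n=\operatorname{span}\{g_0,\ldots,\hat A^{n-1}g_0\}$. This space has dimension $n$ by (3.14), and the restricted Hessian has condition number at most $\kappa$. Since $g_0,\ldots,g_{n-1}\in\mathcal K_n$, formula (2.1) shows that $x_0,\ldots,x_n$ are unchanged.

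Each of $E_0,\ldots,E_n$ decreases by the error of the $n$th CG iterate, which is at most $4e^{-4n/\sqrt\kappa}E_0$. For $\kappa\ge\max\{2C,C^2\}$ we have $(1-C/\kappa)^n\ge e^{-2n/\sqrt\kappa}$. So for large $n$ the decrease is at most $c(1-C/\kappa)^nE_0$, and (3.17) gives (3.1). $\square$

## 4. Loss of the Conjugate Gradient Rate for Other Replacement Rules

Theorem 3.1 concerns the rule of discarding the oldest pair, and Corollary 2.3 repairs it with one more pair than there are interruptions. We now show that, in general, a better choice of which pair to discard cannot replace that extra pair.

Suppose that during the first $3m$ iterations only the updates $0,3,\ldots,3m-3$ are made, and that all of these pairs are kept. This pattern has $m$ interruptions. A *continuation of size $m$* is any subsequent choice of sets in Figure 2.1 with $|M_k|=m$ for all $k\ge3m$. It may skip further updates, and it may use complete knowledge of $f$.

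**THEOREM 4.1.** *Let $m\ge1$ and $\kappa\ge20(m+1)$. For every sufficiently small $\varepsilon$ there are a quadratic in $m+3$ variables with condition number at most $\kappa$ and a starting point such that every continuation of size $m$ has*
$$E_k>\varepsilon E_0\quad\text{for all }k\le\frac{\kappa}{16(m+1)}\log\frac1\varepsilon .$$

By Corollary 2.3, with $m+1$ pairs and no further skips, the same problem is solved exactly in at most $3m+3$ steps.

### 4.1. A Quantity Conserved by Every Replacement

Let $\Lambda=\kappa-2$, and let $A_0=I+\Lambda zz^T$ for a unit vector $z\in\mathbf R^{m+3}$. The *state* of the method is the $A$-orthonormal list $(u_1,\ldots,u_m,e)$ of normalized stored steps and normalized error $e=A^{-1}g_k/\sqrt{E_k}$. Signs are immaterial. Define the *weights*
$$\mu_j=(1+\Lambda)(z^Tu_j)^2\ \ (1\le j\le m),\qquad\nu=(1+\Lambda)(z^Te)^2,\qquad\mu_0=1-\nu-\sum_{j=1}^m\mu_j.$$
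When all of them are positive, put
$$\Phi=\frac{(1+\Lambda\nu)^2}{\nu\,\mu_0\mu_1\cdots\mu_m}.$$

**LEMMA 4.2.** *Let $A=A_0$, and let the weights be positive. One step, followed by the removal of any one of the $m+1$ pairs, leaves the weights positive and $\Phi$ unchanged. Moreover $E_k/E_{k+1}\le1+\Phi\,m^{-m}\Lambda^{-2}$.*

*Proof.* Use the $A_0$ inner product, in which $\hat z=z/\sqrt{1+\Lambda}$ is a unit vector. With suitable signs,
$$\hat z=\sqrt\nu\,e+\sum_{j=0}^m\sqrt{\mu_j}\,u_j,$$
where $u_0$ is a unit vector orthogonal to $e,u_1,\ldots,u_m$. The gradient is parallel to $A_0e=e+\Lambda\sqrt\nu\,\hat z$. Put
$$X=1+\Lambda\nu,\qquad Y=\Lambda\sqrt{\nu\mu_0},\qquad Z=X^2+Y^2,\qquad W=1+\Lambda(\nu+\mu_0).$$
By (2.1), the new normalized step is $(Xe+Yu_0)/\sqrt Z$, and the new normalized error is $(Ye-Xu_0)/\sqrt Z$. Their weights are
$$\mu'=\nu W^2/Z,\qquad\nu'=\mu_0/Z.$$
Since $Z=X+\Lambda\nu W$, we have $1+\Lambda\nu'=WX/Z$. Therefore
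$$\mu'+\nu'=\mu_0+\nu,\qquad\frac{(1+\Lambda\nu')^2}{\nu'\mu'}=\frac{(1+\Lambda\nu)^2}{\nu\mu_0}.$$
By the first identity, the weight of whichever pair is removed becomes the new $\mu_0$. By the second, $\Phi$ is unchanged.

Finally, $E_k/E_{k+1}=1+X^2/Y^2=1+\Phi\,\mu_1\cdots\mu_m/\Lambda^2$, and $\mu_1\cdots\mu_m\le m^{-m}$. $\square$

Fix a *target state* $(u_1,\ldots,u_m,e)$ for $A_0$ with $\nu=1/\Lambda$ and $\mu_0=\cdots=\mu_m$. Its value of $\Phi$ is
$$\Phi_0=4\Lambda(m+1)^{m+1}(1-1/\Lambda)^{-m-1}.$$
Using $\Lambda\ge0.95\kappa\ge19(m+1)$ and $(1+1/m)^m<2.72$, we find
$$1.1\,\Phi_0\,m^{-m}\Lambda^{-2}<14(m+1)/\kappa.\tag{4.1}$$

### 4.2. Reaching the Target State

In this subsection $m$ and $\kappa$ are fixed, and $\omega\to0$.

**LEMMA 4.3.** *There is $K>0$ such that, for small $\omega$, some $A=A_0+O(\omega)$ and some $g_0$ give a state at iteration $3m$ within $O(\omega)$ of the target, with $E_{3m}\ge\omega^KE_0$.*

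*Proof.* Let $V_j$ be the Euclidean orthogonal complement of $\operatorname{span}\{u_1,\ldots,u_j\}$. Let $B_j$ be $A_0$ deflated by that span. On $V_j$, the matrix $B_j$ is the inverse of a compression of $A_0^{-1}$. So it is the identity plus a positive multiple of $q_jq_j^T$, where $q_j$ is the normalized projection of $z$ onto $V_j$. This projection is nonzero because $\nu>0$.

For $j<m$, let $h_j$ be a unit vector in $V_j$ orthogonal to $V_{j+1}$. Let $h_m=A_0e/\|A_0e\|\in V_m$. Since $A_0u_j=u_j+\Lambda(z^Tu_j)z$ lies in $V_{j-1}$,
$$A_0u_j=\sigma_jh_{j-1}+\tau_jq_j,\qquad B_{j-1}=B_j+(A_0u_j)(A_0u_j)^T.\tag{4.2}$$
Here $\sigma_j\ne0$ because $u_j^TA_0u_j=1$, and $\tau_j\neq0$ because $\mu_j>0$. For $j<m$, the vector $h_j$ is not parallel to $q_j$, since $q_j$ has a component in $V_{j+1}$. The vector $h_m$ is not an eigenvector of $B_m$, since by Lemma 4.2 the step from the target does not terminate.

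Consider a symmetric matrix $B=B_j+O(\omega)$ on $V_j$ and a unit vector $h\in V_j$, both depending on $\omega$. Let $\lambda_1\le\cdots\le\lambda_N$ be the eigenvalues of $B$, where $N=\dim V_j\ge3$. Let $h^{(i)}$ be the components of $h$ in an orthonormal eigenbasis. Call $(B,h)$ *regular* if
$$|\det[h,Bh,\ldots,B^{N-1}h]|=\prod_i|h^{(i)}|\prod_{i<l}(\lambda_l-\lambda_i)$$
is at least a fixed power of $\omega$. As the factors are bounded above, this holds exactly when each factor is at least a power of $\omega$.

We build the run backward. The matrix $B_m$ has an eigenbasis in which all three components of $h_m$ are nonzero. Adding $\omega$ to one of its two unit eigenvalues gives a regular pair $(B,h_m)$. Now suppose that $(B,h_j)$ is regular, with $j\ge1$.

*Undoing a skipped step.* Let $(B,h)$ be regular. The function $F(\zeta)=\sum_i(h^{(i)})^2/(\lambda_i-\zeta)$ has a zero in each gap of the spectrum. At such a zero, $(B-\zeta I)^{-1}h$ has Rayleigh quotient $\zeta$, so a steepest descent step takes this vector to $-h/\zeta$.

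If $\lambda_i$ is the eigenvalue nearest to $\zeta$, then $F(\zeta)=0$ bounds $(h^{(i)})^2/|\lambda_i-\zeta|$ by twice the reciprocal of the smallest gap. So the distance from $\zeta$ to the spectrum is at least a power of $\omega$. It follows that the normalized predecessor again forms a regular pair with $B$. It also follows that the step multiplies the gradient norm by at least a power of $\omega$.

*Choosing the two skipped steps.* Apply this first to $h_j$, with $\zeta\in(\lambda_1,\lambda_2)$. The eigenvalues $\lambda_1,\ldots,\lambda_{N-1}$ are $1+O(\omega)$, and the corresponding part of $h_j$ has norm bounded away from zero. That part is magnified by at least a constant times $1/\omega$, while the last component is multiplied by $O(1)$. So the normalized predecessor $\tilde h$ has $\tilde h^{(N)}=O(\omega)$.

Apply it next to $\tilde h$, with $\zeta\in(\lambda_{N-1},\lambda_N)$. Now $F(\zeta)=0$ gives $\lambda_N-\zeta=O((\tilde h^{(N)})^2)$. The last component of $(B-\zeta I)^{-1}\tilde h$ therefore has size at least a constant times $1/\omega$, and the others are $O(1)$. With a suitable sign, the normalized predecessor is $q=q_j+O(\omega)$.

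*Undoing the update.* Extend $B$ by zero to $V_{j-1}$, and put
$$B^-=B+(\sigma_jh_{j-1}+\tau_jq)(\sigma_jh_{j-1}+\tau_jq)^T.$$
By (4.2), $B^-=B_{j-1}+O(\omega)$. By (2.4) and (2.5), a step for $B^-$ from the gradient $h_{j-1}$ gives the gradient $-(\tau_j/\sigma_j)q$, and storing the pair gives the deflated matrix $B$. Also $(B^-)^{i+1}h_{j-1}$ equals $\sigma_j\tau_jB^iq$ modulo $h_{j-1},q,\ldots,B^{i-1}q$. So the determinant for $(B^-,h_{j-1})$ is $|\sigma_j\tau_j|^N$ times that for $(B,q)$, and the new pair is regular.

After $m$ rounds we have $A=A_0+O(\omega)$ on $V_0$, and we take $g_0=h_0$. By construction, $g_{3j}$ is parallel to $h_j$ for $j\le m$, and $\|g_{3m}\|$ is at least a power of $\omega$. The stored steps arise by $A$-orthogonalizing $h_0,\ldots,h_{m-1}$, so after normalization they are $\pm u_j+O(\omega)$. The error is parallel to $A^{-1}h_m$, so after normalization it is $\pm e+O(\omega)$. $\square$

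*Proof of Theorem 4.1.* Consider the states for $A_0$ with positive weights and $\Phi\le2\Phi_0$. Each of their weights is at least $1/(2\Phi_0)$, so they form a compact set. Near this set, the $m+1$ possible transitions, the function $\Phi$ and the ratio $E_k/E_{k+1}$ depend smoothly on the state and on $A$. A state for $A=A_0+O(\omega)$ is within $O(\omega)$ of a state for $A_0$, obtained by applying $A_0^{-1/2}A^{1/2}$.

Take the problem of Lemma 4.3. At iteration $3m$ we have $\Phi=\Phi_0+O(\omega)$. By Lemma 4.2, as long as $\Phi\le1.1\Phi_0$, any transition keeps the weights positive and changes $\Phi$ by $O(\omega)$. For small $\omega$, every continuation therefore has $\Phi\le1.1\Phi_0$ through iteration $\omega^{-1/2}$. By Lemma 4.2 and the strict inequality (4.1),
$$E_k\ge\omega^K\exp\big(-14(m+1)k/\kappa\big)E_0\qquad(k\le\omega^{-1/2}).$$
Choose $\omega=\varepsilon^{1/(9K)}$. For small $\varepsilon$ this range includes every $k$ in the theorem, and for those $k$ we have $E_k\ge\varepsilon^{1/9+7/8}E_0>\varepsilon E_0$. $\square$

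**COROLLARY 4.4.** *Let $n\ge m+3$, and let the first $3m$ updates follow the pattern above. For almost every positive definite $A$ and initial gradient $g_0$, no continuation of size $m$ ever terminates.*

*Proof.* Fix $k$ and the sets $M_0,\ldots,M_k$. By (2.1), the gradients $g_0,\ldots,g_k$ are rational functions of $(A,g_0)$. None is identically zero, by Theorem 4.1 with $\varepsilon$ small and the problem padded with unused variables. So they vanish only on a null set. There are countably many choices of $k$ and of the sets. $\square$

*Remark.* The requirement $|M_k|=m$ matters. A method that empties its memory after the last skip becomes CG and satisfies (2.6). On these problems, letting the memory shrink helps where no choice of $m$ pairs does.

## 5. Conclusions

On quadratics with exact line searches, limiting the memory and skipping finitely many updates are each harmless to the $\sqrt\kappa$ bound. For L-BFGS with $m\ge2$, their combination has the worst-case order of steepest descent as soon as one skip follows an update. The bound can be kept by retaining the last pair before each interruption, or by restarting after the last interruption.

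We have not estimated the constant $C(m,\Sigma)$ in Theorem 3.1, and the value given by the proof is very large. An explicit constant, linear in $m$, is obtained only for the pattern of §4. The classification in Corollary 3.2 does not cover infinite sets of skips, or skips triggered by a test on the data. All the lower bounds on the rate concern the worst case, and they do not say how often the slowdown occurs in practice.
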